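# Error Feedback at the Limit: From Arithmetic to Square-Root Mean of Smoothness Constants, and No Further

Claude

*Autonomous unpublished manuscript*

## Abstract

Richtárik, Gasanov and Burlachenko (2024) showed that the communication complexity of the error feedback method EF21 depends on the arithmetic mean of the clients' smoothness constants $L_1,\dots,L_n$, and not on their quadratic mean. We determine which mean governs the problem itself. Let $L$ be the smoothness constant of the average loss, $\Delta$ the initial gap, and $L_{\rm SM}=(\frac1n\sum_i\sqrt{L_i})^2$ the *square-root mean*. In high dimension $d$, the worst-case number of bits that a deterministic protocol needs to reach $\|\nabla f\|^2\le\varepsilon$ is
$$\Theta\Big(nd\,\frac{L\Delta}{\varepsilon}\,\log\big(1+\min\{L_{\rm SM}/L,\;n\}\big)\Big).$$
When $L_{\rm SM}\ll L$, the bound is linear in $L_{\rm SM}$, and EF21 with Top$K$ improves on gradient descent by a factor of up to $n$. When $L_{\rm SM}\gg L$, the bound grows logarithmically. Beyond $L_{\rm SM}=nL$ it stops growing, because a modular form of error feedback needs no local smoothness at all. The lower bound allows arbitrary messages, unlimited local computation and free broadcasts. We also show that the arithmetic mean is the right parameter for a different cost, the load of the busiest client.

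## 1 Introduction

Distributed training is usually modeled by the problem
$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},\tag{1}$$
where client $i$ holds the possibly nonconvex loss $f_i$. Starting from $x^0=0$, we seek $\hat x$ with $\|\nabla f(\hat x)\|^2\le\varepsilon$. The main cost is the information that the clients upload. With heterogeneous data, some gradients $\nabla f_i$ change much faster than others, and all of them may change much faster than $\nabla f$. We ask what these differences cost.

### 1.1 Communication compression

**Definition 1 (Compressors).** A map $\mathcal C:\mathbb R^d\to\mathbb R^d$ belongs to the contractive class $\mathbb C(\alpha)$ if $\mathbb E\|\mathcal C(x)-x\|^2\le(1-\alpha)\|x\|^2$ for all $x$.

For example, Top$K$ keeps the $K$ entries of largest magnitude and belongs to $\mathbb C(K/d)$. Write
$$\xi(\alpha):=\frac{\sqrt{1-\alpha}}{1-\sqrt{1-\alpha}}\le\frac2\alpha .$$
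Such compressors are used together with error feedback (Seide et al., 2014). EF21 (Richtárik et al., 2021) iterates
$$x^{t+1}=x^t-\gamma g^t,\qquad g_i^{t+1}=g_i^t+\mathcal C_i^t\big(\nabla f_i(x^{t+1})-g_i^t\big),\qquad g^t=\frac1n\sum_i g_i^t .\tag{2}$$
Richtárik et al. (2024) proved that $O((L+L_{\rm AM}\xi(\alpha))\Delta/\varepsilon)$ rounds suffice, where $L_{\rm AM}=\frac1n\sum_iL_i$. They also stressed that general guarantees for contractive compressors fail to improve on gradient descent in total communication.

Several works adapt communication to the client. LAG (Chen et al., 2018) lets smooth clients speak less often, and CLAG (Richtárik et al., 2022) combines this with EF21. Safaryan et al. (2021) tune unbiased compressors to smoothness matrices. Berg Thomsen et al. (2026) study tight rates of EF and EF21, including heterogeneous constants. These works concern particular methods.

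The lower bounds of Huang et al. (2022) concern a restricted class of algorithms facing a worst-case compressor. Those of Carmon et al. (2020), Emmenegger et al. (2022) and Peng et al. (2026) count oracle calls, so they do not constrain a client that knows its whole function. For arbitrary protocols, Tsitsiklis and Luo (1987) and Korhonen and Alistarh (2021) prove bit lower bounds for convex problems that are logarithmic in the accuracy. Babichenko et al. (2019) prove communication lower bounds for discrete local search. We know of no earlier result that determines how the cost of (1) depends on $L,L_1,\dots,L_n$.

### 1.2 Assumptions

We use the assumptions of Richtárik et al. (2024).

**Assumption 1.** $f$ is $L$-smooth, that is, $\nabla f$ is $L$-Lipschitz.

**Assumption 2.** Each $f_i$ is $L_i$-smooth. We number the clients so that $L_1\ge\dots\ge L_n>0$.

**Assumption 3.** $f(0)-\inf f\le\Delta$.

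These parameters and $\varepsilon$ are known to everyone. So are the vectors $\nabla f_i(0)$, as in the usual initialization of EF21.

**Definition 2 (Protocols).** A deterministic protocol is a finite binary tree. Each internal node names a client and an arbitrary map from that client's function to a bit, which selects the next node. Each leaf names an output $\hat x$. A protocol is correct if $\|\nabla f(\hat x)\|^2\le\varepsilon$ whenever Assumptions 1–3 hold. We write $\mathrm{Bits}$ for the least worst-case number of bits sent by a correct protocol on such inputs.

Everyone sees all messages, so broadcasts by a server are free. The model includes finite-precision versions of Top$K$, Rank$K$ and sign compression, with any deterministic error feedback, momentum or local training.

### 1.3 Summary of contributions

Define
$$L_{\rm SM}:=\Big(\frac1n\sum_i\sqrt{L_i}\Big)^2,\qquad b_i:=\min\Big\{1,\frac{L_i}{nL}\Big\}.$$
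Then $L_{\rm AM}/n\le L_{\rm SM}\le L_{\rm AM}$. Our main result, Theorem 4, is that the worst case of $\mathrm{Bits}$ for a given $L_{\rm SM}$ is
$$\Theta\Big(nd\,\frac{L\Delta}{\varepsilon}\,\log\big(1+\min\{L_{\rm SM}/L,\,n\}\big)\Big).\tag{3}$$
It holds once $n$ exceeds a universal constant and $d$ exceeds the number of gradient steps by a logarithmic factor. We reach it through three results:

i) EF21 with client-specific compression levels depends on $L_{\rm SM}$ (Section 2.1, Theorem 1).

ii) A modular variant replaces every $L_i$ by $\min\{L_i,nL\}$ (Section 2.2, Theorem 2).

iii) A lower bound holds for all deterministic protocols and all lists $L_1,\dots,L_n$ (Section 2.3, Theorem 3).

No power mean of order below $1/2$ can replace $L_{\rm SM}$ in (3). Throughout, $C$, $n_0$ and the constants hidden by $O,\Omega,\Theta$ are universal.

## 2 The Right Mean in Four Steps

### 2.1 Step 1: From cloning clients to sharing bandwidth

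Richtárik et al. (2024) arrive at $L_{\rm AM}$ by cloning the clients with large $L_i$. We give those clients more bandwidth instead.

**Example 1.** Let $n=10^4$. Suppose that $100$ clients have $L_i=10^4$ and the others have $L_i=1$. The quadratic mean is about $1000$, the arithmetic mean about $101$, and $L_{\rm SM}\approx4$.

**Theorem 1 (EF21 with individual compression levels).** Let Assumptions 1–3 hold. Run (2) with $\mathcal C_i^t\in\mathbb C(\alpha_i)$, $g_i^0=\nabla f_i(0)$ and
$$0<\gamma\le\Big(L+\frac1n\sum_iL_i\,\xi(\alpha_i)\Big)^{-1}.$$
Then $\frac1T\sum_{t<T}\mathbb E\|\nabla f(x^t)\|^2\le 2\Delta/(\gamma T)$.

In particular, let client $i$ use Top$K_i$ with $K_i=\min\{d,\lceil d\sqrt{L_iL_{\rm SM}}/L\rceil\}$. Then $\lceil 6L\Delta/\varepsilon\rceil$ rounds suffice, and at most $n+ndL_{\rm SM}/L$ coordinates are sent per round.

Gradient descent has the same order of round complexity and sends $nd$ coordinates per round.

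### 2.2 Step 2: From individual gradients to their sum

EF21 tracks every $\nabla f_i$, which is expensive when $L_i\gg L$. However, the server needs only the sum of the gradients, and it knows this sum approximately from the previous round. The sum can therefore be recovered from residues modulo a prime, even when no summand can.

This idea goes back to Körner and Marton (1979). Modular quantization has been used in distributed learning by Lu and De Sa (2020) and Davies et al. (2021) to exploit closeness between the clients' vectors. Here those vectors may be arbitrarily far apart.

Let $Q_\delta$ round to the grid $(2\delta/\sqrt d)\mathbb Z^d$, so that $\|Q_\delta(x)-x\|\le\delta$.

> **Algorithm 1: EF21-Mod**
>
> **Input:** weights $w_i>0$ with $\sum_iw_i=1$.
>
> **Initialize:** $g_i^0=\nabla f_i(0)$, $\;s=\sqrt\varepsilon/(4L)$, $\;J=\{i:L_i>nL\}$.
> For $i\notin J$, set $\delta_i=nw_i\sqrt\varepsilon/16$ and $\tau_i=\lceil\delta_i/(L_is)\rceil$.
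> If $J\ne\emptyset$, set $\delta=n\sqrt\varepsilon/(8|J|)$ and take the additive map $\phi:\mathbb Z^d\to\mathbb Z_P$ of Appendix C.
>
> **For** $t=0,1,\dots$:
> 1. If $\|g^t\|\le\frac34\sqrt\varepsilon$, output $x^t$. Otherwise set $x^{t+1}=x^t-s\,g^t/\|g^t\|$.
> 2. Each $i\notin J$ with $\tau_i\mid t+1$ sends $u_i=Q_{\delta_i}(\nabla f_i(x^{t+1})-g_i^t)$ and sets $g_i^{t+1}=g_i^t+u_i$. The other $i\notin J$ keep $g_i^{t+1}=g_i^t$.
> 3. Each $i\in J$ sets $g_i^{t+1}=Q_\delta(\nabla f_i(x^{t+1}))$ and sends only $\phi\big(\frac{\sqrt d}{2\delta}g_i^{t+1}\big)$.
> 4. The server recovers $g^{t+1}=\frac1n\sum_ig_i^{t+1}$.

**Theorem 2 (Theory for EF21-Mod).** Algorithm 1 is a correct protocol. Client $i$ sends $O\big(d\frac{L\Delta}{\varepsilon}\log(1+r_i)\big)$ bits, where $r_i=b_i/w_i$ for $i\notin J$ and $r_i=|J|$ for $i\in J$. Consequently, for all weights,
$$\mathrm{Bits}=O\Big(d\,\frac{L\Delta}{\varepsilon}\sum_{i=1}^n\log\Big(1+\frac{b_i}{w_i}\Big)\Big).\tag{4}$$

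The proof never uses the smoothness of the clients in $J$.

### 2.3 Step 3: From one algorithm to all protocols

Step 2 shows that unusual messages can help. A lower bound must therefore allow all messages.

**Theorem 3 (Lower bound for all deterministic protocols).** Let $n_0\le k\le n$ and $T_k:=\min\{1,kb_k\}\,L\Delta/\varepsilon$. If $T_k\ge C$ and $d\ge CT_k\log(kT_k)$, then
$$\mathrm{Bits}=\Omega\Big(d\,\frac{L\Delta}{\varepsilon}\,k\log(1+kb_k)\Big).\tag{5}$$
This holds even if only the bits of clients $1,\dots,k$ are counted.

The hard function hides a sequence of addresses. At each address of the sequence, many clients hold long vectors that nearly cancel. Their average lies near a codeword, which names the next address. Every approximately stationary point reveals the last address.

The main step is geometric (Lemma 6). Suppose the clients' vectors can be $q$ times longer than their average. Until a typical client has sent about $d\log q$ bits, an adversary can still steer the average to a codeword naming any address it likes. This cost is then paid again at every address.

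The search for the addresses is a form of pointer chasing (Nisan and Wigderson, 1993). They are hidden using the set-disjointness distribution of Razborov (1992) and Bar-Yossef et al. (2004).

### 2.4 Step 4: From the two bounds to the means

**Theorem 4 (The optimal dependence on the smoothness constants).** Let $n\ge n_0$, $M>0$ and $T_0:=\min\{L,M\}\Delta/\varepsilon$. Suppose $T_0\ge C$ and $d\ge CT_0\log(nT_0)$, and put
$$\mathcal B(M):=d\,\frac{L\Delta}{\varepsilon}\log\big(1+\min\{M/L,n\}\big).$$

(a) The supremum of $\mathrm{Bits}$ over all lists $L_1,\dots,L_n$ with $L_{\rm SM}\le M$ is $\Theta(n\mathcal B(M))$.

(b) If the cost is instead the largest number of bits sent by one client, the optimal worst-case cost over all lists with $L_{\rm AM}\le M$ is $\Theta(\mathcal B(M))$.

(c) Statement (a) is false for every power mean $(\frac1n\sum_iL_i^p)^{1/p}$ with $0<p<1/2$. Statement (b) is false for every power mean with $0<p<1$.

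So weights proportional to $L_i$, as in Richtárik et al. (2024), balance the load, while weights proportional to $\sqrt{L_i}$ reduce its sum. The bounds also nearly match for individual lists.

**Corollary 1 (A fixed list of constants).** Suppose $n\ge n_0$ and $L_1\le2L_{n_0}$. Let $\Phi:=\max_{k\ge n_0}k\log(1+kb_k)$. If the conditions of Theorem 3 hold at a maximizing $k$, then
$$\Omega(\Phi)\le\frac{\mathrm{Bits}}{dL\Delta/\varepsilon}\le O(\Phi\log^2n).$$

## 3 Limitations

The lower bound concerns deterministic protocols. Randomized methods such as MARINA (Gorbunov et al., 2021) can send less. We have not optimized $n_0$, which is large, and the lower bound does not cover low dimension. The factor $\log^2n$ in Corollary 1 remains open. Finally, we count communication only and do not claim that Step 4 of Algorithm 1 is computationally efficient.

## A Basic Results and Lemmas

Entropies are in nats, and $Z$ denotes a standard Gaussian vector. We use the chain rule and Pinsker's inequality ${\rm TV}^2\le{\rm KL}/2$. We also use that the divergence from a product measure is at least the sum of the marginal divergences.

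**Lemma 1 (Descent lemma; Li et al., 2021).** If $f$ is $L$-smooth and $x^+=x-\gamma g$, then
$$f(x^+)\le f(x)-\tfrac\gamma2\|\nabla f(x)\|^2-\big(\tfrac1{2\gamma}-\tfrac L2\big)\|x^+-x\|^2+\tfrac\gamma2\|g-\nabla f(x)\|^2 .$$

**Lemma 2 (Lattice points).** A ball of radius $\rho\sqrt d$ contains at most $(5\rho+3)^d$ points of $\mathbb Z^d$.

*Proof.* The unit cubes centered at these points lie in a ball of radius $(\rho+\frac12)\sqrt d$. Its volume is at most $(\sqrt{2\pi e}\,(\rho+\frac12))^d$. ∎

**Lemma 3 (Sudakov's inequality; Vershynin, 2018, Theorem 7.4.1).** If $u_1,\dots,u_K$ have pairwise distances at least $r$, then $\mathbb E\max_j\langle u_j,Z\rangle=\Omega(r\sqrt{\ln K})$.

**Lemma 4 (I-MMSE identity; Guo et al., 2005).** Let $X$ be a bounded random vector independent of $Z$, and let ${\rm mmse}(s)=\mathbb E\|X-\mathbb E[X\mid X+sZ]\|^2$. Then
$$I(X;X+Z)=\int_1^\infty{\rm mmse}(s)\,s^{-3}\,ds .$$

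This is the usual identity with signal-to-noise ratio $s^{-2}$.

## B Proof of Theorem 1 (EF21 with Individual Compression Levels)

For a random sequence $a^t$, define the norm $[a]=(\sum_{t<T}\mathbb E\|a^t\|^2)^{1/2}$. Put $e_i^t=g_i^t-\nabla f_i(x^t)$ and $v^t=x^{t+1}-x^t$. Then $e_i^0=0$, and contractivity gives
$$\mathbb E\|e_i^{t+1}\|^2\le(1-\alpha_i)\,\mathbb E\big(\|e_i^t\|+L_i\|v^t\|\big)^2 .$$
By Minkowski's inequality, $[e_i]\le\sqrt{1-\alpha_i}\,([e_i]+L_i[v])$, so $[e_i]\le L_i\xi(\alpha_i)[v]$. Hence $[\frac1n\sum_ie_i]\le\Lambda[v]$, where $\Lambda=\frac1n\sum_iL_i\xi(\alpha_i)$.

Summing Lemma 1 and using $\gamma L+\gamma^2\Lambda^2\le1$ gives
$$\frac\gamma2\sum_{t<T}\mathbb E\|\nabla f(x^t)\|^2\le\Delta-\frac{1-\gamma L-\gamma^2\Lambda^2}{2\gamma}[v]^2\le\Delta .$$

For the stated $K_i$, either $\xi(\alpha_i)=0$ or $\xi(\alpha_i)\le2L/\sqrt{L_iL_{\rm SM}}$. So $\Lambda\le2L$, and $\gamma=1/(3L)$ is allowed. Finally, $\sum_i\sqrt{L_iL_{\rm SM}}=nL_{\rm SM}$ gives the bound on $\sum_iK_i$. ∎

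## C Proof of Theorem 2 (Theory for EF21-Mod)

**Accuracy.** A client $i\notin J$ has error $\|g_i^t-\nabla f_i(x^t)\|\le\delta_i$ initially and after each of its messages. Between messages, its error is at most $\delta_i+(\tau_i-1)L_is\le2\delta_i$. A client in $J$ has error at most $\delta$. Therefore
$$\|g^t-\nabla f(x^t)\|\le\frac1n\Big(\sum_{i\notin J}2\delta_i+|J|\delta\Big)\le\frac{\sqrt\varepsilon}4 .\tag{6}$$
So the output is correct. Each step decreases $f$ by at least $s\sqrt\varepsilon/2-Ls^2/2=3\varepsilon/(32L)$. Hence there are at most $11L\Delta/\varepsilon$ steps.

**Clients outside $J$.** Here $L_is/\delta_i=4r_i$. A message is a grid point of norm at most $3\delta_i+L_is$. By Lemma 2 it takes $O(d\log(2+r_i))$ bits. Messages are sent in at most a fraction $1/\tau_i\le\min\{1,4r_i\}$ of the steps. This gives $O(d\log(1+r_i))$ bits per step on average.

**Clients in $J$.** Let $k=|J|$ and $u=\frac{\sqrt d}{2\delta}\sum_{i\in J}g_i^{t+1}\in\mathbb Z^d$. By (6) and Assumption 1, $\|g^{t+1}-g^t\|\le\frac34\sqrt\varepsilon$. The server knows $g^t$ and all $g_i^{t+1}$ with $i\notin J$. So it knows a ball of radius $3k\sqrt d$ that contains $u$.

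Choose a prime $P$ with $(30k+3)^d<P\le2(30k+3)^d$. By Lemma 2, fewer than $P$ nonzero integer vectors have norm at most $6k\sqrt d$. None of them vanishes modulo $P$, because $P>6k\sqrt d$. A uniformly random additive map $\mathbb Z^d\to\mathbb Z_P$ sends each of them to zero with probability $1/P$. Hence some fixed map $\phi$ sends none of them to zero.

This $\phi$ is injective on every ball of radius $3k\sqrt d$. The server adds the messages to obtain $\phi(u)$ and so recovers $u$. Each message has $O(d\log(1+k))$ bits.

Finally, $w\mapsto\log(1+1/w)$ is convex and decreasing, so $k\log(1+k)\le\sum_{i\in J}\log(1+1/w_i)$. Since $b_i=1$ on $J$, (4) follows. ∎

## D Proof of Theorem 3 (Lower Bound)

We first prove a normalized statement. The constants $n_0$ and $C_0$ are chosen after all other constants in its proof.

**Proposition 1.** There are universal constants $q_0\ge2$ and $g_0,C_0,C_1,n_0>0$ with the following property. Let $n\ge n_0$, $q_0\le q\le n^{1/3}$, $T\ge1$ and $d\ge C_0T\log(nT)$ be integers. There is a finite family of $C_1q$-smooth functions on $\mathbb R^d$, all with the same gradient at $0$, such that for every protocol we can choose members $F_1,\dots,F_n$ for which:

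- the average $F$ is $C_1$-smooth and $F(0)-\inf F\le C_1T$;
- the protocol sends $\Omega(ndT\log q)$ bits, or its output satisfies $\|\nabla F(\hat x)\|>g_0$.

### D.1 Construction

**Parameters.** Set
$$\eta=\tfrac1{50},\quad D=\lfloor d/2\rfloor,\quad\Sigma=\{-q,\dots,q\}^D,\quad E=5n\ln|\Sigma|,\quad N=\lceil128n^2TE\rceil .$$
Random sign vectors and Hoeffding's inequality provide two sets of unit vectors:

- *addresses* $p_1,\dots,p_N\in\mathbb R^m$, with $m=O(\log N)$ and pairwise distances at least $1$;
- a *code* $\mathcal K\subset\mathbb R^D$, with $\ln|\mathcal K|=\Omega(D)$ and $|\langle c,c'\rangle|\le\eta^2/8$ for $c\ne c'$.

We have $\log N=O(\log(ndT))$. So for large $C_0$, both $1+D+Tm\le d$ and $|\mathcal K|^{1/2}>2nN^T$ hold. Fix a *labeling* $h=(h_1,\dots,h_T):\mathcal K\to[N]^T$ that takes every value more than $n|\mathcal K|^{1/2}$ times.

**Tables.** The *sites* are the root $(0,1)$ and the pairs $(t,a)\in[T]\times[N]$. We call $t$ the *layer*. Split the clients into two teams of nearly equal size. Let $\Gamma_t$ be the first team for even $t$ and the second for odd $t$.

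The input of client $i$ is a table with an entry $X_i(t,a)\in\Sigma\cup\{\bot\}$ at every site. The entry is $\bot$ if $i\notin\Gamma_t$. The client *holds* a site if its entry there is not $\bot$. At a site it holds, put
$$r_i(t,a)=\frac n{|\Gamma_t|},\qquad\sigma_i(t,a)=\frac n{|\Gamma_t|}\cdot\frac{X_i(t,a)}{\sqrt D}.$$
Elsewhere both are zero. Thus $r_i\le3$ and $\|\sigma_i\|\le3q$. Let $\bar r,\bar\sigma$ be the averages over all $n$ clients.

A tuple of tables is *valid* with addresses $a_0=1,a_1,\dots,a_T$ if:

- **(V1)** every member of $\Gamma_t$ holds $(t,a_t)$;
- **(V2)** every other site is held by at most one client;
- **(V3)** for each $t<T$ there is $c_t\in\mathcal K$ with $\|\bar\sigma(t,a_t)-c_t\|\le0.1$ and $h_s(c_t)=a_s$ for $1\le s\le t+1$.

**Functions.** The variables are a *clock* $\theta\in\mathbb R$, a *workspace* $z\in\mathbb R^D$ and *registers* $y_1,\dots,y_T\in\mathbb R^m$. Any remaining coordinates are unused. Fix the following functions.

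- $\beta$ is a smooth radial bump. It equals $1$ up to radius $\frac14$ and $0$ from radius $\frac12$ on, and has negative radial derivative in between.
- $\chi:\mathbb R\to[0,1]$ is smooth, vanishes outside $[0,1]$ and equals $1$ on $[\frac14,\frac34]$.
- $\pi(z)=\varphi(\|z\|)z/\|z\|$, where $\varphi$ is smooth and concave, $\varphi(r)=r$ for $r\le2$, and $\varphi(r)=3$ for $r\ge4$. The map $\pi$ is $1$-Lipschitz.
- $\psi_0(\theta)=\min\{1,(1-\theta)_+\}$ and $\psi_t(\theta)=(1-|\theta-t|)_+$ for $t\ge1$. Put $\Psi_t(\theta)=\int_0^\theta\psi_t$.

Given arrays $(r,\sigma)$, set $V_0=1$, $U_0=\sigma(0,1)$ and $U_T=0$. For the other indices set
$$V_t=\sum_ar(t,a)\beta(y_t-p_a),\qquad U_t=\sum_a\sigma(t,a)\beta(y_t-p_a).$$
With a small constant $\kappa\in(0,1]$ and a large constant $A$, define
$$F_{r,\sigma}=A\Big(\theta-2\sum_{t=0}^T\Psi_t(\theta)V_t\Big)+\sum_{t=1}^T\chi(\theta-t+1)H_t+\frac{\|z\|^2}2+\sum_{t=1}^T\frac{(\|y_t\|-1)_+^2}2,\tag{7}$$
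where
$$H_t=-\langle U_{t-1}+U_t,\pi(z)\rangle-\kappa\sum_{c\in\mathcal K}\beta(z-c)\sum_{s\in\{t-1,t\}\setminus\{0\}}e^{-\|y_s-p_{h_s(c)}\|^2}.$$

The first term of (7) drives the clock forward through layers whose register is correct, and backward through the others. The clock can rest only between a correct and an incorrect register. There, $H_t$ loads a codeword into $z$, and the codeword pulls the incorrect register toward its true address.

Client $i$ receives $F_i=F_{r_i,\sigma_i}$. Since (7) is affine in $(r,\sigma)$, the average is $F=F_{\bar r,\bar\sigma}$.

### D.2 Three lemmas

**Lemma 5 (Landscape).** The constants $\kappa,A,g_0$ can be chosen so that the following holds for $n\ge n_0$. For every table, $F_i$ is $O(q)$-smooth and $\nabla F_i(0)$ is the same vector. For valid tables, $F$ is $O(1)$-smooth, $F(0)-\inf F=O(T)$, and
$$\|y_T-p_{a_T}\|\ge\tfrac12\quad\Longrightarrow\quad\|\nabla F(x)\|>g_0 .$$

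*Proof.* **Smoothness and gap.** Suppose $|r|\le M$ and $\|\sigma\|\le M$ at all sites, with $M\ge1$. The function (7) is continuously differentiable. On the slab $t-1\le\theta\le t$, it is a sum of one function of $(\theta,z,y_{t-1},y_t)$ and one function of each other register. In each sum over addresses or codewords, at most one bump is nonzero at any point. So each of these functions has an $O(M)$-Lipschitz gradient, and they depend on disjoint groups of variables. The same holds for $\theta\le0$ and $\theta\ge T$. Hence $F_{r,\sigma}$ is $O(M)$-smooth.

At the origin the value is $0$, the derivative in $\theta$ is $-A$, and all other derivatives vanish.

For valid tables, $\bar r\le1$ and $\|U_t\|\le1.1$. The vectors $\bar\sigma(T,\cdot)$ do not enter (7). So $F$ is $O(1)$-smooth. Also $\theta-2\Psi_0(\theta)\ge-1$, and $0\le\Psi_t\le1$ for $t\ge1$. This gives $F\ge-A(2T+1)-O(1)$.

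**Removing the other sites.** Let $F^\circ$ be obtained from $F$ by setting $\bar r,\bar\sigma$ to zero outside the sites $(t,a_t)$. By (V2), each block of $\nabla(F-F^\circ)$, in $\theta$, in $z$ or in one $y_s$, has norm $O(q/n)$. This is at most $g_0$ for $n\ge n_0$.

So it suffices to derive a contradiction from the assumption that every block of $\nabla F^\circ(x)$ has norm at most $2g_0\le0.01$. In $F^\circ$ we have $V_t=\beta(y_t-p_{a_t})$ for $t\geq1$, and $V_T=0$ at the point $x$.

**The clock.** If $\theta\le0$ or $\theta\ge T$, then $|\partial_\theta F^\circ|=A$, which is impossible. So $\theta=t-1+\lambda$ with $t\in[T]$ and $\lambda\in[0,1]$. The second term of (7) has gradient bounded by a constant $G$ that does not depend on $A$. Hence
$$|(1-\lambda)(1-2V_{t-1})+\lambda(1-2V_t)|\le(G+1)/A.\tag{8}$$

For $s\ge1$, put $\varrho_s=\|y_s-p_{a_s}\|$. If $\varrho_s>0$, differentiate in the direction $(y_s-p_{a_s})/\varrho_s$. The first term of (7) contributes $2A\Psi_s\|\nabla V_s\|$. The last term contributes at least
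$$(\|y_s\|-1)_+^2/\varrho_s\ge(\varrho_s-2)_+^2/\varrho_s\ge0 .$$
Therefore $2A\Psi_s\|\nabla V_s\|\le G+1$.

Call layer $s$ *on* if $V_s>0.99$ and *off* if $V_s<0.01$. The norm $\|\nabla\beta\|$ is bounded below on $\{0.01\le\beta\le0.99\}$. So we can fix $A\ge100(G+1)$ such that every layer with $\Psi_s\ge0.1$ is on or off.

Layer $t-1$ is on or off, since either $t=1$ or $\Psi_{t-1}\ge\frac12$. Then (8) gives $\lambda\ge0.48$, so $\Psi_t=\lambda^2/2\ge0.1$. Thus layer $t$ is also on or off.

Applying (8) again gives $\lambda\le0.52$, so $\chi(\lambda)=1$. It also shows that one layer $j\in\{t-1,t\}$ is on and the other layer $s$ is off. Necessarily $j<T$ and $1\le s\le j+1$.

**The workspace.** By (V3), $\|U_{t-1}+U_t-c_j\|\le0.13$. Fix $\kappa$ so that the $\kappa$-term of $H_t$ has $z$-gradient of norm at most $0.01$. Then
$$\|z-\pi'(z)^\top(U_{t-1}+U_t)\|\le0.02 .$$
This forces $\|z\|<2$, where $\pi'(z)$ is the identity. So $\|z-c_j\|\le0.15$. Hence $\beta(z-c_j)=1$, and all other codeword bumps vanish.

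**The register that is off.** We have $h_s(c_j)=a_s$ and $\varrho_s>\frac14$. Differentiate again in the direction $(y_s-p_{a_s})/\varrho_s$. Since $\|\pi\|\le3$, the derivative is at least
$$(2A\Psi_s-3.3)\|\nabla V_s\|+2\kappa\varrho_se^{-\varrho_s^2}+(\varrho_s-2)_+^2/\varrho_s .$$
The first summand is nonnegative. The sum of the other two has a positive infimum over $\varrho_s\ge\frac14$. Choosing $2g_0$ below this infimum gives the contradiction. ∎

The next lemma is the source of the factor $\log q$.

**Lemma 6 (Steering).** There are universal $\zeta>0$ and $q_0$ such that the following holds for $q\ge q_0$ and large $D$. Let $X\in\Sigma$ be random with $H(X)\ge(1-\zeta)D\ln q$, and let $S$ be the convex hull of its support. Then all but at most $|\mathcal K|^{1/2}$ codewords $c$ satisfy
$${\rm dist}(\mathbb EX+\sqrt D\,c,\;S)\le\eta\sqrt D .$$

*Proof.* Suppose that more than $|\mathcal K|^{1/2}$ codewords fail. For each of them, separation gives a unit vector $u_c$ with
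$$\langle u_c,x-\mathbb EX\rangle\le\sqrt D\,(\langle u_c,c\rangle-\eta)\le\sqrt D\qquad\text{for all }x\in S.\tag{9}$$
Taking $x=\mathbb EX$ shows that $\langle u_c,c\rangle\ge\eta$.

Suppose $K$ codewords have inner product at least $\eta/2$ with one unit vector. The squared norm of their sum is at least $K^2\eta^2/4$ and at most $K+K^2\eta^2/8$. So $K\le8/\eta^2$.

Thus each $u_c$ is within $\eta/2$ of $u_{c'}$ for at most $8/\eta^2$ codewords $c'$. The vectors $u_c$ therefore contain an $\eta/2$-separated set of size $e^{\Omega(D)}$. By Lemma 3, there is a universal $\omega\in(0,1)$ with
$$\mathbb E\max_c\langle u_c,Z\rangle\ge2\omega\sqrt D .$$

Let $Y=X+sZ$ with $s\ge1/\omega$. By (9) and Jensen's inequality in $X$,
$$\mathbb E\,{\rm dist}(Y,S)\ge\mathbb E\max_c\langle u_c,X-\mathbb EX+sZ\rangle-\sqrt D\ge s\omega\sqrt D .$$
Since $X\in S$, the projection $\hat X$ of $Y$ onto $S$ satisfies $\|\hat X-X\|^2\le\|Y-X\|^2-{\rm dist}(Y,S)^2$. Hence
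$${\rm mmse}(s)\le(1-\omega^2)s^2D\qquad\text{for all }s\ge1/\omega .$$
For every $s$ we also have ${\rm mmse}(s)\le\min\{s^2,q^2\}D$. For $q\ge1/\omega$, Lemma 4 now gives
$$I(X;X+Z)\le D\ln q-\omega^2D\ln(\omega q)+D/2 .$$

Rounding $X+Z$ to the nearest integer point gives $X+{\rm round}(Z)$. So $H(X\mid X+Z)\le H({\rm round}(Z))=O(D)$. Altogether,
$$H(X)\le(1-\omega^2)D\ln q+O(D).$$
This contradicts the hypothesis for $\zeta=\omega^2/2$ and large $q_0$. ∎

For the third lemma we need distributions on tables. In these distributions the sites are independent, and each site $(t,a)$ is in one of three states.

- **Background.** An *owner* is drawn uniformly from $\Gamma_t$. Its entry has law $\nu$, which is $\bot$ with probability $\frac12$ and otherwise uniform on $\Sigma$. All other entries are $\bot$.
- **Open.** The members of $\Gamma_t$ have independent uniform entries in $\Sigma$.
- **Frozen.** The members of $\Gamma_t$ have prescribed entries in $\Sigma$.

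The *owner map* of a team lists the owners of its background sites. A *rectangle* is a product of sets of tables, one set per client. The inputs that reach a given node of a protocol form a rectangle.

The two teams are independent. Given a team's owner map, its members' tables are independent. Both facts survive conditioning on a rectangle.

**Lemma 7 (Opening a site).** Let $t\ge1$, and let $\mu$ be such a distribution for the team $\Gamma_t$, with all of layer $t$ in the background state. Let $\mathcal R$ be a rectangle for this team with $\mu(\mathcal R)\ge e^{-TE}$. For at least $N/2$ addresses $a$, the following holds. If $\mu'$ is obtained by opening $(t,a)$, there is a set $\mathcal G$ of owner maps of the other background sites such that:

(i) $\mu'(\mathcal R\cap\mathcal G)\ge\frac12\,3^{-n}\mu(\mathcal R)$;

(ii) under $\mu'$, given $\mathcal R$ and any owner map in $\mathcal G$, each member's entry at $(t,a)$ has divergence at most $1/(2n)$ from the uniform law on $\Sigma$.

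*Proof.* Let $W_a$ be the owner's entry at $(t,a)$. Under $\mu$, the $W_a$ are independent with law $\nu$, and independent of the owner map $o$. Therefore
$$\sum_a\mathbb E\big[{\rm KL}\big({\rm Law}(W_a\mid o,\mathcal R)\,\|\,\nu\big)\,\big|\,\mathcal R\big]\le\ln\frac1{\mu(\mathcal R)}\le TE .$$
For at least half of the addresses, the summand is at most $2TE/N\le1/(64n^2)$. Fix such an $a$.

Let $o'$ be the owner map away from $(t,a)$, and suppose $\mu(\mathcal R\mid o')>0$. Let $\phi_i(v)$ be the probability, given $o'$, that client $i$'s table lies in its factor of $\mathcal R$ when its entry at $(t,a)$ is set to $v$. Put
$$\bar\phi_i=\mathbb E_\nu\phi_i>0,\qquad Q_i(v)=\nu(v)\phi_i(v)/\bar\phi_i .$$
Given $o'$ and $\mathcal R$, client $i$ is the owner with probability proportional to $\prod_{j\ne i}Q_j(\bot)$. In that case $W_a$ has law $Q_i$.

Call $i$ *bad* if ${\rm KL}(Q_i\|\nu)>1/(8n)$. By Pinsker's inequality, every other client has $\frac14\le Q_i(\bot)\le\frac34$.

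If there is a bad client, then the owner is bad with conditional probability at least $1/(4n)$. Indeed, if some $Q_j(\bot)=0$, then $j$ is bad and must be the owner. Otherwise the owner is drawn with weights $1/Q_i(\bot)$. These are always at least $1$, and at most $4$ for clients that are not bad.

Let $\mathcal G$ be the set of $o'$ with no bad client. Then
$$\mu(o'\notin\mathcal G\mid\mathcal R)\cdot\frac1{4n}\cdot\frac1{8n}\le\frac1{64n^2},$$
so $\mu(\mathcal G\mid\mathcal R)\ge\frac12$. For $o'\in\mathcal G$,
$$\mu'(\mathcal R\mid o')=\prod_i2\bar\phi_i\,Q_i(\Sigma)\ge\prod_i\tfrac12\bar\phi_i,\qquad\mu(\mathcal R\mid o')\le\prod_i\tfrac32\bar\phi_i .$$
This proves (i).

The conditional law in (ii) is $Q_i(\cdot\mid\Sigma)$. By the chain rule, its divergence from the uniform law is at most ${\rm KL}(Q_i\|\nu)/Q_i(\Sigma)\le1/(2n)$. ∎

### D.3 Main result

*Proof of Proposition 1.* Fix a protocol and put $B=\lfloor\eta\zeta nD\ln q/24\rfloor$. For $t=0,\dots,T$ we construct:

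- addresses $a_0,\dots,a_t$;
- a distribution $\mu_t$ in which the sites $(s,a_s)$ with $s<t$ are frozen at values satisfying (V3), the site $(t,a_t)$ is open, and all other sites are in the background state;
- a node of the protocol that is a leaf or has depth $tB$, with rectangle $\mathcal R_t$;
- a set $\mathcal G_t$ of owner maps of $\Gamma_t$.

We maintain two invariants. First, $\mu_t(\mathcal R_t\cap\mathcal G_t)\ge e^{-tE}$. Second, given $\mathcal R_t$ and any $o\in\mathcal G_t$, each open entry has divergence at most $1/(2n)$ from the uniform law.

For $t=0$, take the root of the protocol and all owner maps. Now let $t<T$. Write $k=|\Gamma_t|\ge n/3$ and $X_i=X_i(t,a_t)$ for $i\in\Gamma_t$.

**1. Run the protocol for $B$ bits.** Draw the input from $\mu_t(\cdot\mid\mathcal R_t\cap\mathcal G_t)$. Let $\Pi$ be the node reached after $B$ more bits, or the leaf reached earlier. It takes at most $2^B$ values. Let $P_i$ be the law of $X_i$ given $(o,\Pi)$, and let $m_i$ be its mean.

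The $X_i$ are independent given $o$, and also given $(o,\Pi)$. Conditioning on $\Pi$ lowers their joint entropy by at most $B\ln2$. So
$$\mathbb E\sum_i\big(\ln|\Sigma|-H(P_i)\big)\le\tfrac12+B\ln2\le B .$$
Applying Pinsker's inequality to each coordinate gives $\|\mathbb E[X_i\mid o]\|^2\le q^2/n$. By Jensen's inequality and independence given $o$,
$$\mathbb E\Big\|\frac1k\sum_im_i\Big\|^2\le\mathbb E\Big\|\frac1k\sum_iX_i\Big\|^2\le\frac{q^2}n+\frac{q^2D}k\le\frac{\eta^2D}4 .$$
The last step uses $q\le n^{1/3}$ and $n\ge n_0$. By Markov's inequality, with probability at least $\frac12$ we have both
$$\sum_i\big(\ln|\Sigma|-H(P_i)\big)\le4B\qquad\text{and}\qquad\Big\|\frac1k\sum_im_i\Big\|\le\eta\sqrt D.\tag{10}$$

Hence we can fix a value of $\Pi$, with rectangle $\mathcal R_{t+1}$, and a set $\mathcal G'$ of owner maps for which (10) holds, such that
$$\mu_t(\mathcal R_{t+1}\cap\mathcal G')\ge2^{-B-1}e^{-tE}\ge e^{-TE}.\tag{11}$$

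**2. Choose the next address.** The left side of (11) is a product of one probability for each team. So Lemma 7 applies to the other team $\Gamma_{t+1}$. It provides $a_{t+1}$ and $\mathcal G_{t+1}$.

If $t+1=T$ and the current node is a leaf with output $\hat x$, we also require $\|\hat y_T-p_{a_T}\|\ge\frac12$. This excludes at most one address.

**3. Steer the open entries to that address.** Fix $o\in\mathcal G'$. Let $P_i'$ be $P_i$ conditioned on the values of probability at least $|\Sigma|^{-2}$, and let $m_i'$ be its mean. The discarded mass is at most $1/|\Sigma|$. Therefore $H(P_i')\ge H(P_i)-2$ and $\|m_i'-m_i\|\le\eta\sqrt D$.

By (10) and the choice of $B$, at most $\eta k$ clients have $\ln|\Sigma|-H(P_i)>\frac\zeta2D\ln q$. For every other client, Lemma 6 applies to $P_i'$. Together these applications exclude at most $n|\mathcal K|^{1/2}$ codewords. Every label is used more often than this. So some codeword $c$ that is not excluded has $h_s(c)=a_s$ for $1\le s\le t+1$.

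For each client covered by Lemma 6, choose $\bar v_i\in{\rm conv}({\rm supp}\,P_i')$ within $\eta\sqrt D$ of $m_i'+\sqrt D\,c$. For the others, put $\bar v_i=m_i'$. Using (10),
$$\Big\|\frac1k\sum_i\bar v_i-\sqrt D\,c\Big\|\le4\eta\sqrt D .$$
Draw $v_i\in{\rm supp}\,P_i'$ independently with means $\bar v_i$. Their average has variance at most $q^2D/k\le\eta^2D$. So some outcome satisfies
$$\Big\|\frac1{k\sqrt D}\sum_iv_i-c\Big\|\le5\eta=0.1,$$
which is (V3) for layer $t$.

**4. Freeze them.** Given $(o,\Pi)$, the tuple $v=(v_i)$ has probability at least $|\Sigma|^{-2n}$. It depends on $o$, but takes at most $|\Sigma|^n$ values. So one fixed tuple $v$ satisfying (V3) retains at least a fraction $|\Sigma|^{-3n}$ of this team's factor in (11).

Obtain $\mu_{t+1}$ by freezing $(t,a_t)$ at $v$ and opening $(t+1,a_{t+1})$. Freezing conditions on $(X_i)=v$, which can only increase the retained probability. The two changes affect different teams, so Lemma 7(ii) gives the second invariant. The first follows from
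$$\mu_{t+1}(\mathcal R_{t+1}\cap\mathcal G_{t+1})\ge|\Sigma|^{-3n}\cdot\tfrac12\,3^{-n}\cdot2^{-B-1}e^{-tE}\ge e^{-(t+1)E}.$$

**Conclusion.** Take any input in $\mathcal R_T$ with positive $\mu_T$-probability. It is valid by construction. If its node is not a leaf, the protocol sends at least $TB=\Omega(ndT\log q)$ bits on it. If the node is a leaf, Lemma 5 and the choice of $a_T$ give $\|\nabla F(\hat x)\|>g_0$. The remaining claims are in Lemma 5. ∎

*Proof of Theorem 3.* Take $q_0$ to be an integer, and put
$$r=kb_k\le k,\qquad q=\max\{q_0,\lfloor r^{1/3}\rfloor\},\qquad\tilde L=L\min\{1,r/q\}.$$
Then $q\le k^{1/3}$ for $k\ge n_0$, and $\tilde L=\Theta(L\min\{1,r\})$. Set
$$\ell=\frac{C_1\sqrt\varepsilon}{g_0\tilde L},\qquad T=\Big\lfloor\frac{g_0^2\tilde L\Delta}{C_1^2\varepsilon}\Big\rfloor=\Theta(T_k).$$
For large $C$, Proposition 1 applies with $k$ clients. Define
$$f_i(x)=\frac nk\cdot\frac{\ell\sqrt\varepsilon}{g_0}\,F_i(x/\ell)\quad(i\le k),\qquad f_i=0\quad(i>k).$$
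The messages of clients $i>k$ are determined by the preceding transcript, so we delete them. The initial gradients do not depend on the tables.

Each $f_i$ with $i\le k$ is smooth with constant $\frac nkq\tilde L\le nLb_k\le L_i$. On the input given by Proposition 1, $f$ is $\tilde L$-smooth and
$$f(0)-\inf f\le\frac{C_1^2T\varepsilon}{g_0^2\tilde L}\le\Delta .$$
So Assumptions 1–3 hold. A correct output satisfies $\|\nabla F(\hat x/\ell)\|\le g_0$. Therefore clients $1,\dots,k$ send $\Omega(kdT\log q)$ bits. Since $\min\{1,r\}\log q=\Omega(\log(1+r))$, this proves (5). ∎

## E Proof of Theorem 4 and Corollary 1

**Part (a).** With $w_i=\frac1n\sqrt{L_i/L_{\rm SM}}$, we have $b_i/w_i\le\sqrt{L_iL_{\rm SM}}/L$. By Jensen's inequality, the sum in (4) is at most $n\log(1+L_{\rm SM}/L)$. With $w_i=1/n$, it is at most $n\log(1+n)$. This proves the upper bound.

For the lower bound, apply Theorem 3 with $k=n$ and all $L_i=M$. Then $kb_k=\min\{M/L,n\}$ and $T_k=T_0$.

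**Part (b).** Take $w_i=\frac1{2n}(1+L_i/L_{\rm AM})$. Then $b_i/w_i\le2\min\{L_{\rm AM}/L,n\}$. Also $|J|\le\min\{L_{\rm AM}/L,n\}$. Theorem 2 gives the upper bound. The lower bound is that of part (a), divided by $n$.

**Part (c).** Give $n_0$ clients the constant $nL/n_0$, and let the other constants tend to zero. Take $L\Delta/\varepsilon$ and then $d$ large enough. By Theorem 3 with $k=n_0$, some client sends $\Omega(dL\Delta/\varepsilon)$ bits.

The power mean of order $p$ tends to $M_p=L(n_0/n)^{1/p-1}$. As $n\to\infty$, we have $nM_p/L\to0$ for $p<\frac12$, and $M_p/L\to0$ for $p<1$. Since $\mathcal B(M)=O(dM\Delta/\varepsilon)$, the modified upper bounds fail. ∎

**Corollary 1.** The lower bound is Theorem 3. For the upper bound, let $\mathsf H=\sum_{i\le n}1/i$ and use $w_i=1/(i\mathsf H)$ in (4). We have
$$\log(1+i\mathsf Hb_i)\le\mathsf H\log(1+ib_i).$$
For $i\ge n_0$, $\log(1+ib_i)\le\Phi/i$. For $i<n_0$, $b_i\le2b_{n_0}$ gives $\log(1+ib_i)\le2\Phi/n_0$. So the sum in (4) is at most $\mathsf H(\mathsf H+2)\Phi=O(\Phi\log^2n)$. ∎
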